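\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\cX{{\cal X}}
\def\cP{{\cal P}}
\def\cN{{\cal N}}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\Risk{{\mathrm{Risk}}}
\def\sign{{\mathrm{sign}}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Polynomial-time testing of convex hypotheses and recovery of linear forms under a scalar monotone link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Generalized Linear Models with $n$ parameters, a known scalar monotone link, and an unknown distribution of regressors. We show that two convex hypotheses on the signal which are at squared Hellinger distance $\delta$ can be told apart in randomized polynomial time from $\widetilde O(n/\delta)$ observations. In terms of $n$ and $\delta$, this is optimal up to logarithms among all tests, efficient or not. Neither strong monotonicity nor a well conditioned design is needed. The size of the signal set and the resolution of the model (for instance, its inverse Lipschitz constant) enter only through logarithms. As a result, up to a numerical tolerance, a linear form of the signal can be recovered in polynomial time from $K$ observations with at most $1.1$ times the minimax risk for $K/\widetilde O(n)$ observations. The same holds for the entire signal in the uniform norm and, with an extra factor $\sqrt n$, in the Euclidean norm. The results cover labels with monotone likelihood ratio, labels of bounded conditional variance, and Massart noise. For monotone links on $\bR^2$ the testing result fails unless $\mathrm{NP}\cap\mathrm{coNP}\subset\mathrm{BPP}$.
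\end{abstract}

\section{Introduction}\label{sec:intro}
When the natural fitting criterion of a statistical problem is nonconvex, one would like to know how much accuracy must be given up to make computation tractable. We study this question for the {\em Generalized Linear Model} (GLM) \cite{MN}. Here the data are $K$ independent pairs $(\eta_k,y_k)$. The regressor $\eta\in\bR^n$ has an unknown distribution $Q$, and the label $y\in\bR$ has conditional mean $f(\eta^Tx)$. The link $f$ is known and nondecreasing, and the signal $x$ belongs to a given set $\cX$.

If computation is free, the picture is classical. Let $H^2(z,z')$ be the squared Hellinger distance between the laws of one observation under signals $z$ and $z'$. The two signals cannot be told apart unless $H^2(z,z')$ is at least of order $1/K$. On the other hand, robust substitutes for Maximum Likelihood return $\widehat x$ with $H^2(\widehat x,x)=\widetilde O(n/K)$, see \cite{Birge,BC}.\footnote{$\widetilde O(\cdot)$ hides logarithmic factors, which are spelled out in the theorems. $O(1)$ denotes positive absolute constants.} Hence the minimax risk of recovering a linear form $g^Tx$ is governed by the modulus of continuity \cite{DL}
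\begin{equation}\label{modulus}
\Omega_g(\delta)=\sup\left\{g^T(z-z'):\ z,z'\in\cX,\ H^2(z,z')<\delta\right\}.
\end{equation}
It lies between $\frac12\Omega_g(\frac1{8K})$ and $\Omega_g(\widetilde O(n)/K)$. We call the upper bound the {\em fast rate}. The estimates which attain it are defined by nonconvex problems.

Juditsky and Nemirovski \cite{JN19} obtained tractable estimates by solving a variational inequality with the monotone field $z\mapsto\bE\{\eta[f(\eta^Tz)-y]\}$. If this field is strongly monotone with modulus $\varkappa$ and $\bE\|\eta y\|_2^2\le M^2$, their squared error is $O(M^2/(\varkappa^2K))$. The ratio $M/\varkappa$ does not reflect the statistical difficulty of the problem, and the error can exceed the minimax risk by an arbitrary factor (Section \ref{sec:illustr}; see also \cite{ZLX}). Without strong monotonicity, the GLM-tron algorithm \cite{KKKS} has squared prediction error of order $K^{-1/2}$, with a factor proportional to the Lipschitz constant of $f$ and to the size of $\cX$. For links of sigmoid type, the dependence on this size was recently made polylogarithmic \cite{CKSV}. With Gaussian noise, prediction error $K^{-1/2}$ translates into recovery error $\Omega_g(O(K^{-1/2}))$, so that the required sample size is squared.

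There is evidence that one cannot reach the fast rate through better prediction. For a threshold link with randomly flipped labels, efficient statistical query algorithms need a sample size quadratic in the inverse prediction error \cite{DDKWZ}. With Massart noise, accurate prediction is intractable under a standard lattice assumption \cite{DKMR}.

We show that for tests and linear forms the fast rate is nevertheless attainable in polynomial time. Under the assumptions of Section \ref{sec:assumptions}, which require a known scalar monotone model of positive resolution, the results are as follows.
\begin{itemize}
\item Two convex hypotheses on $x$ at squared Hellinger distance $\delta$ can be told apart from $\widetilde O(n/\delta)$ observations, without knowing $Q$ or $\delta$ (Theorem \ref{thm:test}). In the worst case, every test needs order $n/\delta$ observations (Proposition \ref{prop:lower}).
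\item If $\cX$ is a finite union of convex sets, $g^Tx$ can be recovered with error $0.55\,\Omega_g(\widetilde O(n)/K)$, up to a numerical tolerance. For each individual link, design and signal set, this is at most $1.1$ times the minimax risk for $K/\widetilde O(n)$ observations (Theorem \ref{thm:form}).
\item The test and the bound in terms of $\Omega_g$ extend to deterministic regressors. With Gaussian noise, a Lipschitz link and a convex $\cX$, the error is then within a factor $\widetilde O(n)$ of the minimax risk on the same data (Section \ref{sec:fixed}).
\item The testing result does not extend to the vector-valued monotone links of \cite{JN19}, already in dimension two, unless $\mathrm{NP}\cap\mathrm{coNP}\subset\mathrm{BPP}$ (Proposition \ref{prop:vector}).
\end{itemize}
To the best of our knowledge, no polynomial-time procedure with these guarantees was known. In the Euclidean norm we lose an extra factor $\sqrt n$, so in well conditioned problems the Euclidean bound of \cite{JN19} remains the better one. The running time is a polynomial of high degree, and we make no practical claims.

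The test assigns a learner to each of the two hypotheses. An observation is used only to the extent that the two learners disagree about it. Their losses are convex and are arranged so that the part which is linear in the label statistic cancels in the sum. The total loss therefore grows at a rate proportional to $\delta$, whatever the labels are. The loss of a learner whose hypothesis is true stays bounded, which exposes the other one. Neither learner has to predict well.

The closest precedent is the theory of convex hypothesis testing of Goldenshluger, Juditsky and Nemirovski \cite{GJN}. It has no factor $n$, but requires the Gaussian, Poisson or discrete parameters to range over convex sets, a property which a nonlinear link destroys. The passage from tests to estimates by bisection comes from \cite{DL,JN20}. Convex losses with slopes tuned to the noise, rescaled by the current margin, come from the work on Massart halfspaces \cite{DGT,CKMY,DKTZ24}. We also use exponential weights on a convex set (see, e.g., \cite{HAK}), and learning from the disagreement of two Gibbs learners goes back to Query by Committee \cite{SOS}.

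\section{Problem statement}
We work with the following model, in which the law of the noise may be only partly known.
\begin{quote}
The unknown signal $x$ belongs to a given set $\cX\subset\bR^n$. We observe pairs $(\eta_k,y_k)$, $1\le k\le K$, where
\begin{itemize}
\item the regressor $\eta_k\in\bR^n$ is independent of the preceding pairs and has an unknown distribution $Q$;
\item given $\eta_k$ and the preceding pairs, the distribution of the label $y_k\in\bR$ belongs to a known set $\cP_t$, where $t=\eta_k^Tx$.
\end{itemize}
Each set $\cP_t$ contains a {\sl reference distribution} $P_t$, with density $p_t$ with respect to a common measure.
\end{quote}
We put
$$
h^2(a,b)=1-\int\sqrt{p_ap_b},\qquad H^2(z,z')=\bE_{\eta\sim Q}\left\{h^2(\eta^Tz,\eta^Tz')\right\}.
$$
For two sets, $H^2(X_0,X_1)$ is the infimum of $H^2(z,z')$ over $z\in X_0$, $z'\in X_1$.

For a seminorm $\|\cdot\|$, the {\sl minimax risk} $\Risk_k(\|\cdot\|)$ is the infimum of those $\rho$ for which some estimate based on $k$ observations has error at most $\rho$ with probability at least $3/4$, for every $x\in\cX$. In this definition the labels follow the reference distributions, and the estimate may depend on $Q$ and be arbitrarily hard to compute.

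\subsection{Preliminaries: ordered families and log-concave measures}
The family $\{P_t\}$ has {\sl monotone likelihood ratio} (MLR) if $p_a(y)p_b(y')\ge p_a(y')p_b(y)$ whenever $a<b$ and $y<y'$. Examples are the Gaussian (with fixed variance), Bernoulli and Poisson distributions with mean $f(t)$, for any nondecreasing $f$. We need two facts about MLR families and one about log-concave measures.
\begin{itemize}
\item[\textbf{I}.] If $\chi$ is nondecreasing, so is $t\mapsto\bE_{P_t}\chi$ \cite[Section 3.4]{LR}.
\item[\textbf{II}.] $h$ obeys the triangle inequality, and $h(a,b)\le h(a',b')$ when $[a,b]\subset[a',b']$. To see the latter, extend $\chi=\sqrt{p_b/p_a}$ to a nondecreasing function with values in $[0,\infty]$. By the Cauchy inequality and \textbf{I},
$$
\Big(\int\sqrt{p_{a'}p_{b'}}\Big)^2\le\bE_{P_{a'}}\{\chi\}\,\bE_{P_{b'}}\{\chi^{-1}\}\le\bE_{P_a}\{\chi\}\,\bE_{P_b}\{\chi^{-1}\}=\Big(\int\sqrt{p_ap_b}\Big)^2.
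$$
\item[\textbf{III}.] There is an absolute constant $c_0>0$ such that $\bE_\pi\exp\{c_0|u|\}\le2$ for every log-concave probability measure $\pi$ and every affine function $u$ with $\bE_\pi|u|\le1$ (Borell's lemma \cite{Borell}).
\end{itemize}

\subsection{Assumptions}\label{sec:assumptions}
\begin{itemize}
\item{\textbf{A.1}.} The reference family has MLR. For all $a<b$ with $d:=h^2(a,b)/12>0$ we are given a {\sl detector} $\psi:\bR\to[-1,1]$ and {\sl pivots} $\tau_-,\tau_+\in[a,b]$ with the following property. For every $t$ and every $P\in\cP_t$, the mean $\mu=\bE_P\psi$ satisfies
\begin{equation}\label{detector}
\begin{array}{lll}
t\le a\ \Rightarrow\ \mu\le-d,&\quad t<\tau_-\ \Rightarrow\ \mu\le-d/4,&\quad t>\tau_-\ \Rightarrow\ \mu\ge-d/2,\\
t\ge b\ \Rightarrow\ \mu\ge d,&\quad t>\tau_+\ \Rightarrow\ \mu\ge d/4,&\quad t<\tau_+\ \Rightarrow\ \mu\le d/2,
\end{array}
\end{equation}
and
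\begin{equation}\label{variance}
\bE_P\psi^2\le2\max[d,|\mu|].
\end{equation}
\item{\textbf{A.2}.} $\cX$ is the union of $J$ convex compact sets, all contained in the ball $\{\|z\|_2\le R\}$.
\item{\textbf{A.3}.} We are given a {\sl resolution} $\varrho\in(0,R]$ such that
$$
\bE_{\eta\sim Q}\left\{h^2\big(\eta^Tz-2\varrho\|\eta\|_2,\ \eta^Tz+2\varrho\|\eta\|_2\big)\right\}\le1/K\quad\forall z\in\cX.
$$
\end{itemize}
Assumption \textbf{A.1} holds in each of the following situations; this is verified in Appendix \ref{app:detectors}.
\begin{itemize}
\item[A.] [known likelihood] $\cP_t=\{P_t\}$ for an arbitrary MLR family.
\item[B.] [known mean] $f$ is nondecreasing, and $\cP_t$ consists of all distributions with mean $f(t)$ and variance at most $\sigma^2$. The reference is $P_t=\cN(f(t),\sigma^2)$.
\item[C.] [Massart noise] $\cP_t$ consists of all distributions on $\{-1,1\}$ with $\sign(t)\bE y\ge\beta$, where $\beta\in(0,1]$ and $\sign(0)=1$. The reference has $\bE y=\beta\,\sign(t)$.
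\end{itemize}
Sample sizes and running times will depend on $\varrho$ only logarithmically, so a very crude value will do. In case B with a $\Lambda$-Lipschitz link, \textbf{A.3} holds as soon as $\varrho\le\sigma/(\Lambda\sqrt{2K\bE\|\eta\|_2^2})$. Jumps of the link are allowed: in case C it suffices that $Q\{|\eta^Tz|\le2\varrho\|\eta\|_2\}\le1/K$ for all $z\in\cX$.

We count real arithmetic operations and oracle calls. The number $d$, the detectors and the pivots are supplied by an oracle; in cases B and C this amounts to evaluating and inverting the link. A convex set is presented by its affine hull and a separation oracle, and is known to contain a ball of radius $r$ in that hull. {\sl Polynomial time} means randomized time polynomial in $n$, $K$, $J$, $\ln(R/\varrho)$, $\ln(R/r)$ and $\ln(1/\epsilon)$, where $\epsilon\in(0,1)$ is the allowed probability of failure.

\section{Construction and main result}
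The construction rests on a pair of convex losses. Fix $a<b$, let $d,\psi,\tau_\pm$ be as in \textbf{A.1}, and let $c_-<a$, $c_+>b$ and $\theta>0$. One should think of $c_\pm$ as two competing guesses of $\eta^Tx$. We set
\begin{equation}\label{loss}
\begin{array}{rcl}
u_\pm(t)&=&\displaystyle\theta\,\frac{t-\tau_\pm}{c_\pm-\tau_\pm},\\[10pt]
\ell_\pm(t,y)&=&\mp\psi(y)u_\pm(t)+\frac34d\,[u_\pm(t)-\theta]+\frac1{24}[d+\psi^2(y)]\,|u_\pm(t)|.
\end{array}
\end{equation}
\begin{proposition}\label{prop:loss}
Under Assumption \textbf{A.1}, the functions $\ell_\pm$ are convex in $t$ and have the following properties.
\begin{itemize}
\item[(a)] If $W>0$, $|u_\pm(t)|\le W$ and $P\in\cP_t$, then $\bE_{y\sim P}\exp\{\ell_\pm(t,y)/(24W)\}\le1$.
\item[(b)] For every $y$ and all integrable random variables $t_-,t_+$,
$$
\sum_\pm\bE\,\ell_\pm(t_\pm,y)\ \ge\ \frac{d+\psi^2(y)}{24}\sum_\pm\bE|u_\pm(t_\pm)|-2\sum_\pm\big|\bE u_\pm(t_\pm)-\theta\big|.
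$$
\end{itemize}
\end{proposition}
Thus neither loss tends to accumulate at the true index. Yet if $t_\pm$ have means $c_\pm$, the last sum in ($b$) vanishes, and the total mean loss is positive for {\sl every} label.

\noindent\textbf{Proof.} Convexity is evident. For ($b$), write the first two terms of $\ell_\pm$ as $\mp\psi\theta+(\frac34d\mp\psi)(u_\pm-\theta)$ and note that the terms $\mp\psi\theta$ cancel in the sum.

By symmetry it suffices to prove ($a$) for $\ell_-$. Put $u=u_-(t)$, $\mu=\bE_P\psi$ and $\bar\mu=\max[d,|\mu|]$. We claim that
\begin{equation}\label{drift}
\mu u+\tfrac34d(u-\theta)\le-\tfrac14\bar\mu|u|.
\end{equation}
This is clear for $u=0$, and in the other cases it follows from (\ref{detector}):
\begin{itemize}
\item if $u\ge\theta$, then $t\le c_-<a$, so that $\mu=-\bar\mu$ and $\mu+\frac34d\le-\bar\mu/4$;
\item if $0<u<\theta$, then $t<\tau_-$, so that $\mu\le-\bar\mu/4$, while $u-\theta<0$;
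\item if $u<0$, then $t>\tau_-$, so that $\mu\ge-d/2$ and $\mu+\frac34d\ge\bar\mu/4$.
\end{itemize}
By (\ref{variance}) we have $d+\bE_P\psi^2\le3\bar\mu$, and (\ref{drift}) gives $\bE_P\ell_-\le-\bar\mu|u|/8$. The part of $\ell_-$ which depends on $y$ is $\zeta=\psi u+\psi^2|u|/24$. It satisfies $|\zeta|\le\frac{25}{24}|\psi||u|$, whence $\bE_P\zeta^2\le3W\bar\mu|u|$. Let $\lambda=1/(24W)$. Since $\lambda\zeta\le1$ and $e^s\le1+s+s^2$ for $s\le1$,
$$
\ln\bE_Pe^{\lambda\ell_-}\le\lambda\bE_P\ell_-+\lambda^2\bE_P\zeta^2\le\lambda\bar\mu|u|\left(-\tfrac18+3\lambda W\right)=0.\eqno{\square}
$$

\subsection{Main result}
We first turn Proposition \ref{prop:loss} into a test and then build an estimate from such tests.

\subsubsection{Testing two convex hypotheses}
Let $X_0,X_1\subset\cX$ be nonempty convex compact sets. We put
$$
A=n\ln(8KR/\varrho),\qquad\gamma=\gamma_0/\ln(4/\epsilon),
$$
where $\gamma_0\le1/1080$ is a small positive absolute constant. For $i=0,1$ the test maintains a convex function $L^i_k$ on $X_i$, starting from $L_0^i\equiv0$. Let $\pi_k^i$ be the probability distribution whose density with respect to the uniform distribution on $X_i$ is proportional to $\exp\{-L_k^i\}$. Step $k=1,\dots,K$ is as follows.
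\begin{enumerate}
\item Before looking at $\eta_k$, find approximate barycenters $z_i\in X_i$, $i=0,1$, meaning that
\begin{equation}\label{center}
|u(z_i)-\bE_{\pi_{k-1}^i}u|\le K^{-1}\bE_{\pi_{k-1}^i}|u|\quad\mbox{for all affine functions }u.
\end{equation}
\item For this step, rename the indices $0,1$ as $-,+$ so that the numbers $c_\pm=\eta_k^Tz_\pm$ satisfy $c_-\le c_+$. Put $a=c_-+\varrho\|\eta_k\|_2$ and $b=c_+-\varrho\|\eta_k\|_2$. Let $d_k=h^2(a,b)/12$ if $a<b$, and $d_k=0$ otherwise. If $d_k=0$, leave both functions unchanged and pass to the next step.
\item Before looking at $y_k$, choose $\theta$ in (\ref{loss}) so that
\begin{equation}\label{scale}
\tfrac12\le\sum_\pm\bE_{z\sim\pi_{k-1}^\pm}|u_\pm(\eta_k^Tz)|\le1.
\end{equation}
Then set $L_k^\pm(z)=L_{k-1}^\pm(z)+\gamma\,\ell_\pm(\eta_k^Tz,y_k)$.
\item Compute lower bounds, accurate within $1$, on the optimal values $V_k^i=\min_{X_i}L_k^i$. If one of the bounds exceeds $A$, {\sl reject} the corresponding set $X_i$ and stop.
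\end{enumerate}
If nothing is rejected in $K$ steps, the test is {\sl undecided}.

\begin{theorem}\label{thm:test}
Under Assumptions \textbf{A.1--3}, the test can be implemented in polynomial time so that for every $x\in\cX$ the following holds with probability at least $1-\epsilon$:
\begin{itemize}
\item[(i)] a set $X_i$ which contains $x$ is not rejected;
\item[(ii)] one of the two sets is rejected, provided that
\begin{equation}\label{separation}
K\,H^2(X_0,X_1)\ \ge\ C\,n\ln(8KR/\varrho)\ln(4/\epsilon),
\end{equation}
where $C$ is an absolute constant.
\end{itemize}
\end{theorem}
The signal need not belong to either set in (ii). The proof uses two consequences of convexity.

\begin{lemma}\label{lem:gibbs}
Let $X\subset\bR^n$ be convex and compact, and let $L$ be a continuous convex function on $X$ with minimum $V$. Let $U$ be the uniform distribution on $X$, let $\Phi=-\ln\bE_Ue^{-L}$, and let $\pi$ have density $e^{\Phi-L}$ with respect to $U$.
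\begin{itemize}
\item[(a)] If $L\le V+D$ on $X$, where $D\ge1$, then $\Phi\le V+1+n\ln D$.
\item[(b)] If $x\in X$ and $L(x)\le V+B$, where $B\ge n$, then $|u(x)|\le9B\,\bE_\pi|u|$ for every affine $u$.
\end{itemize}
\end{lemma}
\textbf{Proof.} ($a$) Shrink $X$ by the factor $1/D$ towards a minimizer of $L$. The resulting set has $U$-measure at least $D^{-n}$, and $L\le V+1$ on it.

($b$) Let $\lambda=1/(2B)$ and $Tz=(1-\lambda)z+\lambda x$. Then $TX\subset X$ and $L(Tz)\le L(z)+\frac12$. Also, $(1-\lambda)^n\ge\frac12$. Restricting the integral which defines $\bE_\pi|u|$ to $TX$ and changing variables, we get $\bE_\pi|u|\ge\frac12e^{-1/2}\bE_\pi|u\circ T|$. Since $\lambda u(x)=u(Tz)-(1-\lambda)u(z)$, it follows that $\lambda|u(x)|\le(2e^{1/2}+1)\bE_\pi|u|\le4.5\,\bE_\pi|u|$. \qed

\noindent\textbf{Proof of Theorem \ref{thm:test}.} Appendix \ref{app:implementation} gives a polynomial-time implementation which, with probability at least $1-\epsilon/4$, coincides with a run where (\ref{center}) and (\ref{scale}) always hold. We analyze such a run.

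\smallskip\noindent\textbf{1$^\circ$. The sum of the optimal values grows.} Let $\Phi_k^i$ be the quantity $\Phi$ of Lemma \ref{lem:gibbs} for $L_k^i$ on $X_i$, so that $\Phi_0^i=0$. Consider a step with $d_k>0$ and put $s^2=d_k+\psi^2(y_k)\le2$. In this part of the proof $y_k$ is fixed, and expectations are over $\pi_{k-1}^\pm$.

Since $u_\pm(c_\pm)=\theta$, relation (\ref{center}) gives $|\bE u_\pm-\theta|\le K^{-1}\bE|u_\pm|$. One of the two numbers $\bE|u_\pm|$ is at most $\frac12$, and therefore $\theta\le1$. Proposition \ref{prop:loss}($b$) and (\ref{scale}) yield
$$
\bE\ell_-+\bE\ell_+\ge s^2/48-2/K.
$$
Further, $|\ell_\pm|\le2s(1+|u_\pm|)$. By \textbf{III}, for $\gamma_0$ small enough,
$$
\Phi_k^\pm-\Phi_{k-1}^\pm=-\ln\bE e^{-\gamma\ell_\pm}\ge\gamma\bE\ell_\pm-\tfrac12\gamma^2\bE\left\{\ell_\pm^2e^{\gamma|\ell_\pm|}\right\}\ge\gamma\bE\ell_\pm-O(1)\gamma^2s^2.
$$
Decreasing $\gamma_0$ if necessary, we conclude that $\Phi^0+\Phi^1$ increases at step $k$ by at least $\gamma d_k/96-2\gamma/K$.

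Next, $|c_\pm-\tau_\pm|\ge\varrho\|\eta_k\|_2$, so $z\mapsto\ell_\pm(\eta_k^Tz,y_k)$ is Lipschitz with constant $2/\varrho$. Hence $L_k^i$ varies on $X_i$ by at most $4\gamma KR/\varrho\le KR/\varrho$, and Lemma \ref{lem:gibbs}($a$) gives $V_k^i\ge\Phi_k^i-(A-1)$. Thus, whatever the labels are,
\begin{equation}\label{growth}
V_k^0+V_k^1\ \ge\ \frac\gamma{96}\sum_{j\le k}d_j-2A.
\end{equation}
If the test has not stopped by the end of step $k$, both $V_k^i$ are at most $A+1\le2A$. In that case (\ref{growth}) implies
\begin{equation}\label{running}
V_k^i\ge-4A\quad(i=0,1),\qquad\sum_{j\le k}d_j\le576A/\gamma.
\end{equation}

\smallskip\noindent\textbf{2$^\circ$. A true hypothesis is not rejected.} Let $x\in X_i$. Let $\nu$ be the first $k$ at which the test stops or $L_k^i(x)>A$, with $\nu=K$ if there is no such $k$. For $k\le\nu$, (\ref{running}) gives $L_{k-1}^i(x)\le V_{k-1}^i+5A$. By Lemma \ref{lem:gibbs}($b$) and (\ref{scale}), the function $u_\pm$ used for $X_i$ at step $k$ satisfies $|u_\pm(\eta_k^Tx)|\le45A$.

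The detector, the pivots and $\theta$ are chosen before $y_k$ is seen. Proposition \ref{prop:loss}($a$) with $W=45A$ therefore shows that
$$
\exp\left\{L^i_{\min[k,\nu]}(x)/(1080\,\gamma A)\right\},\quad k=0,1,\dots,K,
$$
is a supermartingale starting at $1$. If $X_i$ is rejected, then $L_\nu^i(x)>A$. By the Markov inequality, this has probability at most $\exp\{-1/(1080\gamma)\}\le\epsilon/4$.

\smallskip\noindent\textbf{3$^\circ$. The test reaches a decision.} Let $\bar d_k$ be the conditional expectation of $d_k$ given everything that precedes the draw of $\eta_k$; after the test stops, we put $d_k=\bar d_k=0$. Since $e^{-d}\le1-d/2$ on $[0,1]$, we have $\bE\exp\{\sum_k(\bar d_k/2-d_k)\}\le1$. Hence, outside an event of probability $\epsilon/4$, it holds $\sum_k\bar d_k\le2\sum_kd_k+2\ln(4/\epsilon)$. By (\ref{running}), outside this event
\begin{equation}\label{undecided}
\mbox{the test is undecided}\quad\Rightarrow\quad\sum_{k\le K}\bar d_k\le1154A/\gamma.
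\end{equation}

It remains to bound $\bar d_k$ from below. Take the segment between $\eta^Tz$ and $\eta^Tz'$ and remove a piece of length $\alpha\|\eta\|_2$ from each of its ends. Let $h_\alpha(\eta;z,z')$ be the value of $h$ at the endpoints of what remains, or $0$ if nothing remains. By \textbf{II},
$$
h(\eta^Tz,\eta^Tz')\le h_{2\varrho}(\eta;z,z')+\sum_{w\in\{z,z'\}}h\big(\eta^Tw-2\varrho\|\eta\|_2,\ \eta^Tw+2\varrho\|\eta\|_2\big).
$$
Put $\delta=H^2(X_0,X_1)$; by (\ref{separation}) we may assume $\delta\ge16/K$. Taking $L_2(Q)$-norms and using \textbf{A.3}, we get
\begin{equation}\label{shrunk}
\bE_{\eta\sim Q}\,h^2_{2\varrho}(\eta;z,z')\ge\big(\sqrt\delta-2/\sqrt K\big)^2\ge\delta/4\quad\forall z\in X_0,\ z'\in X_1.
\end{equation}
Now $12d_k=h^2_\varrho(\eta_k;z_0,z_1)\ge h^2_{2\varrho}(\eta_k;z_0,z_1)$, and $z_0,z_1$ are chosen before $\eta_k$ is drawn. Thus $\bar d_k\ge\delta/48$ as long as the test runs. For $C$ large enough, (\ref{separation}) rules out the right-hand side of (\ref{undecided}). The three exceptional events have total probability at most $3\epsilon/4$. \qed

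\subsubsection{Recovering linear forms and the signal}
Let $\|g\|_2=1$. We maintain an interval $I=[\alpha_-,\alpha_+]$ for $g^Tx$, divided into $q$ cells of equal width $\Delta$. Initially $I=[-R,R]$ and $q=88$. While the length of $I$ exceeds $2\varrho$, we repeat the following round, always using the same $K$ observations.
\begin{enumerate}
\item For each convex component of $\cX$ which meets $\{g^Tz\le\alpha_-+\Delta\}$, call its intersection with $\{g^Tz\le\alpha_-+2\Delta\}$ a {\sl left set}. Define {\sl right sets} symmetrically.\footnote{It does no harm to include also components which miss the first halfspace by less than $\Delta/2$, so approximate convex minimization suffices. Each resulting set contains a copy of its component shrunk by the factor $\Delta/(4R)$, and so is presented in the way required in Section \ref{sec:assumptions}.}
\item Test every left set against every right set. If some test is undecided, stop.
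\item If every left set was rejected at least once, remove the leftmost cell. Otherwise some left set was never rejected, so every right set was; in this case remove the rightmost cell. If $44$ cells remain, halve each of them.
\end{enumerate}
The estimate $\widehat g$ is the midpoint of the final interval.

\begin{theorem}\label{thm:form}
Let Assumptions \textbf{A.1--3} hold. With a suitable absolute constant $C'$, put
$$
N=C'n\ln(8KR/\varrho)\ln\big(4J\ln(8R/\varrho)/\epsilon\big),\qquad k_*=\lfloor K/(8N)\rfloor.
$$
The above procedure runs in polynomial time, and for every $x\in\cX$, with probability at least $1-\epsilon$, the final interval contains $g^Tx$ and
\begin{equation}\label{formbound}
|\widehat g-g^Tx|\le\max\left[\varrho,\ 0.55\,\Omega_g(N/K)\right]\le\max\left[\varrho,\ 1.1\,\Risk_{k_*}(|g^T\cdot|)\right].
\end{equation}
\end{theorem}
\textbf{Proof.} At most $T=1+\log_2(R/\varrho)$ cell widths are used, with at most $44$ rounds for each. For a given width, the intervals examined have between $45$ and $88$ cells and have endpoints on a fixed grid. Fewer than $4000$ such intervals contain $g^Tx$, and each gives rise to at most $J^2$ tests. This collection of tests does not depend on the data. We run every test with failure probability $\epsilon/(4000\,TJ^2)$. Then, with probability at least $1-\epsilon$, the conclusions of Theorem \ref{thm:test} hold for the whole collection.

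On this event $g^Tx$ stays in $I$. Indeed, if it lies in the leftmost cell, then $x$ belongs to a left set, which is never rejected, and the same applies on the right. If the procedure stops because a test is undecided, then (\ref{separation}) fails for this test. For a suitable $C'$, there are then points $z$ of a right set and $z'$ of a left set with $H^2(z,z')<N/K$. Consequently $(q-4)\Delta\le\Omega_g(N/K)$. Since $q/(q-4)\le45/41<1.1$, the first inequality in (\ref{formbound}) follows.

For the second inequality, let $H^2(z,z')<N/K$. The squared total variation distance between the laws of $k_*$ reference observations under $z$ and $z'$ is at most
$$
1-(1-H^2(z,z'))^{2k_*}\le2k_*H^2(z,z')<1/4.
$$
So no test of $z$ against $z'$ has both error probabilities at most $1/4$. This forces $g^T(z-z')\le2\Risk_{k_*}(|g^T\cdot|)$. \qed

We now apply the theorem to the $n$ coordinates of $x$, with $\epsilon/n$ in place of $\epsilon$. The minimax risk of one coordinate is at most that of the whole signal, in either the uniform or the Euclidean norm. This gives the following result.
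\begin{corollary}\label{cor:signal}
Under Assumptions \textbf{A.1--3}, with $k_*$ defined as above for $\epsilon/n$, there is a polynomial-time estimate $\widehat x$ such that for every $x\in\cX$, with probability at least $1-\epsilon$,
$$
\|\widehat x-x\|_\infty\le\max\left[\varrho,\ 1.1\,\Risk_{k_*}(\|\cdot\|_\infty)\right],\qquad
\|\widehat x-x\|_2\le\sqrt n\max\left[\varrho,\ 1.1\,\Risk_{k_*}(\|\cdot\|_2)\right].
$$
\end{corollary}
We do not know whether the factor $\sqrt n$ can be removed.

\subsection{Illustrations}\label{sec:illustr}
\paragraph{Saturation.} Take the ramp link $f(t)=\min[1,\max[t,0]]$ with standard Gaussian noise. Let $n=1$ and $\cX=[1,2]$, and let $\eta$ equal $\frac12$ or $S\ge1$ with equal probabilities. Observations with $\eta=S$ are saturated. They contribute only noise to the empirical field of \cite{JN19}, and the solution of the corresponding variational inequality has error of order $\min[1,S/\sqrt K]$. Here $\Omega_g(\delta)\le O(1)\sqrt\delta$, so Theorem \ref{thm:form} gives error $\widetilde O(1/\sqrt K)$, with $S$ under the logarithm. In this example the useless observations could be discarded by hand. In general, which observations are useless depends on the unknown signal.

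\paragraph{Irregular links.} In case B with $0\le f\le\sigma$, suppose that for some $\kappa,p>0$
$$
\bE_{\eta\sim Q}\left\{[f(\eta^Tz)-f(\eta^Tz')]^2\right\}\ge\kappa\|z-z'\|_\infty^p\quad\forall z,z'\in\cX.
$$
The value $p=2$ is typical of regular models, $p=1$ of links with jumps, and $p>2$ of links with a flat point. Under \textbf{A.2--3} and up to the tolerance $\varrho$, Theorem \ref{thm:form} gives uniform error $[\widetilde O(n)\sigma^2/(\kappa K)]^{1/p}$. A prediction bound of order $K^{-1/2}$ would give only $K^{-1/(2p)}$.

\paragraph{Massart noise.} In case C, normalize the signal by $\|x\|_\infty=1$, so that $\cX$ is the union of the $2n$ facets of a cube. Suppose that \textbf{A.3} holds with $\varrho\le\alpha$, and that any two signals of $\cX$ at uniform distance greater than $\alpha$ classify $\eta$ differently with probability at least $\delta$. Such signals satisfy $H^2\ge\beta^2\delta/2$. Hence $\widetilde O(n/(\beta^2\delta))$ observations suffice to recover $x$ within $\alpha$ in polynomial time. Up to logarithms, this is the sample size that the standard theory gives for minimizing the number of misclassified points. The polynomial-time recovery results known to us need structural conditions on $Q$, such as bounds on the densities of its planar projections \cite{DKTZ20}. There is no conflict with the hardness result of \cite{DKMR}, which does not assume that distant signals disagree.

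\subsection{Limits of the result}
The sample size in Theorem \ref{thm:test} cannot be reduced, apart from logarithms, even with unlimited computation.
\begin{proposition}\label{prop:lower}
Let $n\ge2$ and $0<\delta\le1/4$. There is a linear model with Gaussian noise and known $Q$, with $R=5\sqrt n$ and $\varrho=(2nK)^{-1/2}$, and two convex sets with $H^2(X_0,X_1)\ge\delta$, such that every test with error probabilities at most $1/4$ needs $K>n/(2000\,\delta)$.
\end{proposition}
\textbf{Proof.} Let $y=\eta^Tx+\xi$ with $\xi\sim\cN(0,1)$. Let $\eta\sim\cN(0,I_n)$ with probability $4\delta$, and $\eta=0$ otherwise. Take for $X_0$ and $X_1$ the parts of the ball of radius $R$ where $x_1\le-1$ and $x_1\ge1$. Then $H^2(X_0,X_1)\ge4\delta(1-2^{-1/2})\ge\delta$.

Consider the two priors with $x_1=\pm1$ and independent standard Gaussian remaining coordinates. Each leaves the ball with probability at most $0.04$. If $K\le n/(2000\delta)$, the number $k$ of nonzero regressors exceeds $n/50$ with probability at most $0.1$. Write these regressors as the rows of a matrix $[v,Z]$, where $v\in\bR^k$. Given the regressors, the corresponding labels have distribution $\cN(\pm v,ZZ^T+I)$. The total variation distance between these two laws is at most $[v^T(ZZ^T)^{-1}v]^{1/2}$. For $1\le k\le n/50$ we have $\bE\{v^T(ZZ^T)^{-1}v\}=k/(n-k-2)\le1/47$.

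The two mixtures are thus at distance at most $0.1+47^{-1/2}<0.25$. A test with the stated error probabilities would require distance at least $1-2(0.25+0.04)=0.42$. \qed

This is a worst-case statement; in particular models the best test may need fewer observations.

Next we turn to the vector-valued model of \cite{JN19}, in which $\eta$ is an $n\times m$ matrix and the link is a monotone field on $\bR^m$. Let $m=2$, and take
\begin{equation}\label{vector}
f(t_1,t_2)=[3\cdot2^nt_1+\sin(\pi t_2);\ 2^{-n}t_2],\qquad\eta=[0,e_j],\qquad y=f(\eta^Tx)+\xi,
\end{equation}
where $e_j$ is a uniformly chosen basic orth and $\xi\sim\cN(0,I_2)$. The symmetric part of the Jacobian of $f$ has positive bounded trace and determinant at least $3-\pi^2/4>0$, so $f$ is strongly monotone. The logarithm of its Lipschitz constant is $O(n)$. An analog of Theorem \ref{thm:test} would therefore yield a test of the kind excluded below.
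\begin{proposition}\label{prop:vector}
Unless $\mathrm{NP}\cap\mathrm{coNP}\subset\mathrm{BPP}$, there is no polynomial-time test which, in model {\rm(\ref{vector})}, decides from $\mathrm{poly}(n)$ observations and with error probabilities at most $1/4$ between any two rational polytopes $X_0,X_1\subset[-1,1]^n$ with $H^2(X_0,X_1)\ge1/(12n)$.
\end{proposition}
\textbf{Proof.} An instance of a problem in $\mathrm{NP}\cap\mathrm{coNP}$ can be converted into two 3-CNF formulas $F_0,F_1$, exactly one of which is satisfiable, the answer being its index. By padding, we may assume that both have $n$ variables and at most $n$ clauses. Let $\Pi_i$ be the set of points of $[0,1]^n$ at which, in each clause of $F_i$, the values of the three literals sum to at least $1$. It contains $[\frac13,\frac23]^n$. Put $X_0=-\Pi_0$ and $X_1=\Pi_1$.

A point of $\Pi_i$ with no coordinate in $[\frac13,\frac23]$ rounds to a satisfying assignment of $F_i$. Hence for all $z\in X_0$, $z'\in X_1$ there is $j$ such that $|\sin\pi z_j|$ or $|\sin\pi z_j'|$ is at least $\sqrt3/2$. As $\sin\pi z_j\le0\le\sin\pi z_j'$, we get $H^2(z,z')\ge(1-e^{-3/32})/n\ge1/(12n)$.

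Now let $x$ be the point of $X_0\cup X_1$ given by a satisfying assignment. The labels have means $[0;2^{-n}x_j]$, so the sample is within total variation distance $2^{-n}\sqrt K$ of a sample with pure noise labels. Running the test on pure noise thus reveals the satisfiable formula with probability at least $3/4-o(1)$. \qed

The same proof, applied to the scalar link $\sin(\pi t)$, shows that monotonicity cannot be dropped either.

\section{The case of deterministic regressors}\label{sec:fixed}
Suppose now that $\eta_1,\dots,\eta_K$ are deterministic and that the labels are independent, with the distribution of $y_k$ in $\cP_{\eta_k^Tx}$. In the definitions of $H$ and $\Omega_g$ and in \textbf{A.3}, we take for $Q$ the empirical distribution of the regressors. The test is as before, except that it examines the observations in a uniformly random order.

\begin{proposition}\label{prop:fixed}
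In this setting Theorem \ref{thm:test}, and with it the first inequality in {\rm(\ref{formbound})}, remain valid with larger absolute constants.
\end{proposition}
\textbf{Proof.} A label which has not been examined is independent of the past. Hence parts 1$^\circ$ and 2$^\circ$ of the proof of Theorem \ref{thm:test}, as well as (\ref{undecided}) and (\ref{shrunk}), are unchanged. Only the lower bound on $\bar d_k$ needs a new argument.

Choose $\varrho$-nets in $X_0$ and $X_1$, each with at most $(3R/\varrho)^n\le e^A$ points. For a pair $z,z'$ from these nets, the numbers $h^2_{2\varrho}(\eta_k;z,z')\in[0,1]$ sum to at least $K\delta/4$, by (\ref{shrunk}). The Chernoff bound is valid for sampling without replacement \cite{Hoeffding}. It shows that the last $\lceil K/2\rceil$ observations in the random order contribute at least $K\delta/16$ to this sum, except with probability $e^{-K\delta/64}$. Under (\ref{separation}), this holds for all pairs at once with probability at least $1-\epsilon/4$.

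For any $z_0\in X_0$, $z_1\in X_1$ and the nearest net points $z,z'$, fact \textbf{II} gives $h_\varrho(\eta;z_0,z_1)\ge h_{2\varrho}(\eta;z,z')$. At each step the next observation is uniform among the unused ones. On the above event, an undecided test therefore has $\bar d_k\ge\delta/192$ for all $k\le\lfloor K/2\rfloor+1$. Thus $\sum_k\bar d_k\ge K\delta/384$, which again rules out the right-hand side of (\ref{undecided}). \qed

For Gaussian noise we can compare with the best estimate which uses the {\sl same} data. Let
$$
y_k=f(\eta_k^Tx)+\sigma\xi_k,\qquad[\xi_1;\dots;\xi_K]\sim\cN(0,I_K),
$$
and let $\Risk_*$ be the minimax risk of recovering $g^Tx$, $\|g\|_2=1$, from these $K$ observations, again at confidence level $3/4$.
\begin{corollary}\label{cor:gauss}
Let $f$ be nondecreasing and $\Lambda$-Lipschitz, let \textbf{A.2} hold with $J=1$, and let $0<\varrho\le R$ satisfy $\Lambda^2\varrho^2\sum_k\|\eta_k\|_2^2\le\sigma^2$. With $N$ as in Theorem \ref{thm:form}, there is a polynomial-time estimate $\widehat g$ such that for every $x\in\cX$, with probability at least $1-\epsilon$,
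$$
|\widehat g-g^Tx|\le\max\left[\varrho,\ O(1)\,N\ln(2K/\epsilon)\,\Risk_*\right].
$$
\end{corollary}
\textbf{Proof.} Draw $\zeta\sim\cN(0,I_K)$ and put $y'=y+\sigma\zeta$, $y''=y-\sigma\zeta$. These are independent observations of the same model with noise variance $2\sigma^2$. Let $s=\sigma(1+2\sqrt{\ln(2K/\epsilon)})$ and
$$
\cX'=\{z\in\cX:\ |f(\eta_k^Tz)-y_k'|\le s,\ 1\le k\le K\}.
$$
This set is convex because $f$ is monotone. With probability at least $1-\epsilon/2$ it contains all points of $\cX$ within distance $\varrho$ of $x$, and hence a ball of radius $r\varrho/(2R)$ in the affine hull of $\cX$. We apply Proposition \ref{prop:fixed} to $\cX'$ and $y''$, with $\epsilon/2$ in place of $\epsilon$. Assumption \textbf{A.3} holds by the choice of $\varrho$.

For $z,z'\in\cX'$, the differences $D_k=f(\eta_k^Tz)-f(\eta_k^Tz')$ are at most $2s$ in magnitude. Therefore
$$
KH^2(z,z')=\sum_k\left(1-e^{-D_k^2/(16\sigma^2)}\right)\ge\sum_kD_k^2/(20s^2).
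$$
So if $H^2(z,z')<O(1)N/K$, then $\sum_kD_k^2\le q\sigma^2$ for an integer $q\le O(1)N\ln(2K/\epsilon)$.

Split $[z,z']$ into $q$ equal segments. For each $k$, the increments of $f(\eta_k^T\cdot)$ over these segments have the same sign, so their squares sum to at most $D_k^2$. Hence the endpoints of one of the segments have mean vectors at Euclidean distance at most $\sigma$. The corresponding laws of $y$ are at total variation distance less than $1/2$, and so $g^T(z-z')/q\le2\Risk_*$. It remains to use the first inequality in (\ref{formbound}). \qed

\appendix
\section{Verification of Assumption A.1}\label{app:detectors}
Relations (\ref{detector}) and (\ref{variance}) are preserved when $\psi$ and $d$ are multiplied by the same factor from $(0,1]$. It is therefore enough to establish them with some $d\ge h^2(a,b)/12$. In all three cases the reference family has MLR.

\smallskip\noindent\textbf{Case A.} We use the bounded detector $\psi=(p_b-p_a)/(p_b+p_a)$, cf. \cite{Suresh}. It is nondecreasing on the set where $p_a+p_b>0$, and we extend it to a nondecreasing function $\bR\to[-1,1]$. Put
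$$
d=\frac12\int\frac{(p_b-p_a)^2}{p_a+p_b}\ \ge\ h^2(a,b).
$$
By \textbf{I}, the function $\mu(t)=\bE_{P_t}\psi$ is nondecreasing. Direct computation gives $\mu(b)=-\mu(a)=d$ and $\bE_{P_a}\psi^2+\bE_{P_b}\psi^2=2d$. Taking for $\tau_\pm$ points of $[a,b]$ at which $\mu(\cdot)$ crosses the levels $\pm3d/8$, we get (\ref{detector}).

To check (\ref{variance}), write $\psi^2=\chi_1+\chi_2$, where $\chi_1=\max[\psi,0]^2$ is nondecreasing and $\chi_2=\min[\psi,0]^2$ is nonincreasing. For $t\in[a,b]$, fact \textbf{I} gives $\bE_{P_t}\psi^2\le\bE_{P_b}\chi_1+\bE_{P_a}\chi_2\le2d$. For $t>b$ we use that $2\psi-\chi_1$ is nondecreasing. It follows that $\bE_{P_t}\chi_1\le\bE_{P_b}\chi_1+2(\mu(t)-d)$, whence $\bE_{P_t}\psi^2\le2\mu(t)$. The case $t<a$ is symmetric.

\smallskip\noindent\textbf{Case B.} Put
$$
D=\frac{f(b)-f(a)}2,\qquad d=\frac{D^2}{8(D^2+\sigma^2)},\qquad Y=\frac{2d}D\left[y-\frac{f(a)+f(b)}2\right],
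$$
and let $\psi$ be $Y$ clipped to $[-1,1]$. We have $h^2(a,b)\le\min[1,D^2/(2\sigma^2)]\le12d$. The mean $\nu(t)$ of $Y$ is the same for all $P\in\cP_t$. It is nondecreasing in $t$, with $\nu(b)=-\nu(a)=2d$.

For $t\in[a,b]$ we have $\bE\psi^2\le\bE Y^2\le d/2$. Since $|\psi-Y|\le Y^2/4$, it follows that $|\mu-\nu(t)|\le d/8$. For $t>b$, let $\psi'\le\psi$ be the clipped value of $Y-\nu(t)+2d$. The preceding bounds apply to $\psi'$ and give $\mu\ge\bE\psi'\ge15d/8$. Also, $\psi^2\le(\psi')^2+2(\psi-\psi')$, whence $\bE\psi^2\le2\mu$. The case $t<a$ is symmetric. Thus (\ref{variance}) holds, and so does (\ref{detector}) if $\tau_\pm$ are points of $[a,b]$ at which $\nu(\cdot)$ crosses the levels $\pm3d/8$.

\smallskip\noindent\textbf{Case C.} Here $h^2(a,b)=1-\sqrt{1-\beta^2}\le\beta^2$ if $a<0\le b$, and $h(a,b)=0$ otherwise. In the former case take $\psi(y)=\beta y$, $d=\beta^2$ and $\tau_\pm=0$. Then $\mu\ge d$ for $t\ge0$, $\mu\le-d$ for $t<0$, and $\psi^2=d$. \qed

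\section{Implementation of the test}\label{app:implementation}
We use the following result of Lov\'asz and Vempala \cite{LV}. Let $X$ be a convex set presented as in Section \ref{sec:assumptions}, and let $L$ be a convex function, given by an oracle, which varies on $X$ by at most $D\ge2$. Then the distribution on $X$ with density proportional to $e^{-L}$ can be sampled within total variation distance $\upsilon$ in time polynomial in $n$, $\ln(R/r)$, $\ln D$ and $\ln(1/\upsilon)$.\footnote{The starting point and the inner ball required in \cite{LV} are obtained by minimizing $L$ with the Ellipsoid method and shrinking $X$ towards the minimizer, as in Lemma \ref{lem:gibbs}($a$).} In our situation one can take $D=2KR/\varrho$.

At step $k$ we draw $S=O(1)nK^2\ln(8nK/\epsilon)$ independent points from each of the two distributions $\pi=\pi_{k-1}^i$. We choose $\upsilon=\epsilon/(16KS)$, so that at a cost of $\epsilon/(8K)$ in probability the points may be treated as exact samples.

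Let $z_i\in X_i$ be the average of the points drawn from $\pi$. Use coordinates on the affine hull of $X_i$ in which $\pi$ has zero mean and unit covariance. By \textbf{III} and the Bernstein inequality, $\|z_i\|_2\le c/K$ except with probability $\epsilon/(32K)$, where the absolute constant $c$ can be made as small as we wish by increasing the constant in $S$. For affine $u$, the difference $|u(z_i)-\bE_\pi u|$ is at most $\|z_i\|_2$ times the standard deviation of $u$. By \textbf{III}, this standard deviation is at most $O(1)\bE_\pi|u|$. This gives (\ref{center}).

A fresh sample of the same size, drawn after $\eta_k$ is seen, estimates each of the two expectations $\bE|u_\pm|/\theta$ within relative error $1/3$, except with probability $\epsilon/(32K)$. This again follows from \textbf{III} and the Bernstein inequality. (To accommodate this second sample we halve $\upsilon$.) If $\widehat S$ is the sum of the two estimates, then $\theta=2/(3\widehat S)$ satisfies (\ref{scale}). The lower bounds on $V_k^i$ are computed by the Ellipsoid method.

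Thus at each step (\ref{center}) or (\ref{scale}) fails with conditional probability at most $\epsilon/(4K)$. Consider the run in which every failing $z_i$ or $\theta$ is replaced by an exact one. It satisfies (\ref{center}) and (\ref{scale}) throughout, and it coincides with the actual run with probability at least $1-\epsilon/4$. The actual run is aborted if it exceeds its polynomial time budget, which can happen only when the two runs differ. \qed
\end{document}
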